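# A Short Proof of the Error Bounds for Convex Optimization-Based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Yang's error bound for a scheme that approximates the Bellman operator by optimizing jointly over the action and over weights on grid points. Once the weights are minimized out, the bound follows by induction from a chain of three inequalities at a single state. It needs no optimal actions, no estimate between the exact and approximate operators, and no monotonicity of the scheme. The companion theorems on the resulting policy and on nonconvex value functions take a few lines each. We also prove uniform convergence for convex value functions that are not Lipschitz continuous, a case that the original statement includes but its proof does not cover.

**Key words.** Dynamic programming, Convex optimization, Error bounds, Stochastic control

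## 1 Introduction

Dynamic programming (DP) on a continuous state space is usually carried out on a grid, and a successor state rarely falls on a grid point. Yang [1] handles this by writing each successor as a convex combination of grid points and optimizing the weights together with the action. The main theorem of [1] concerns convex optimal value functions. It states that the computed values exceed the optimal ones by at most the mesh size times a sum of Lipschitz constants, and that they converge uniformly. Our purpose is to prove this theorem more simply.

Earlier analyses of such schemes fall into two groups. The first group compares the approximate Bellman operator with the exact one and then propagates the difference. Gordon [2] studies exact operators composed with averaging maps. For partially observed problems, one-sided grid bounds from Jensen's inequality go back to Lovejoy [3], and Hauskrecht [4] discusses choosing the weights by linear programming. Yu and Bertsekas [5] combine such a bound with an operator estimate to obtain convergence for prescribed local weights. In stochastic programming, the same construction is known as inner approximation, and it yields upper bounds [6] and policies [7]. The proof in [1], the only one of this theorem known to us, also belongs to this group. It obtains minimizers of the exact and approximate problems from semicontinuity results, and transfers each to the other problem to compare the operators [1, Proposition 1]. It then propagates the comparison through the monotonicity of the approximate operator.

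The second group compares the interpolated numerical values directly with the target function. Warin [8] does this for nonmonotone semi-Lagrangian schemes, using the fact that the interpolant is an average of nearby nodal values. That argument does not apply as it stands to Yang's scheme, whose optimal weights may be placed on distant nodes.

Our proof adapts the direct comparison to these nonlocal weights. A minimum over all weights is at most the largest value in one cell, and convexity bounds it from below wherever the weights are placed. This has three consequences. First, the error bound reduces to the single line (3.4), in which no action, cost or dynamics appears. Jensen's inequality, weights supported on one cell and backward induction are shared with [1]. The minimizers, the operator comparison and the monotonicity of the scheme are no longer needed. Second, the line bounds the error by oscillations over cells, so it gives convergence even when the Lipschitz constants are infinite. For that case only, we use two classical semicontinuity facts [9, 10], which we prove in the appendix. Third, the other two theorems of [1] follow in a few lines each.

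Section 2 fixes the model. Section 3 proves the main theorem and the policy bound, and Section 4 treats the nonconvex case. Section 5 gives two examples. Our Theorems 1–3 contain the theorems with the same numbers in the arXiv version of [1].

## 2 The Setup

### 2.1 Notation

Inequalities between functions hold pointwise on their common domain. We write $\sup_{\mathcal C}v$ for $\sup_{x\in\mathcal C}v(x)$. Empty sums are zero.

### 2.2 Dynamic Programming Problems

The state $x_t\in\mathcal X\subseteq\mathbb R^n$ evolves over $K$ stages by
$$x_{t+1}=f(x_t,u_t,\xi_t).$$
The action $u_t$ lies in a nonempty set $\mathcal U(x_t)\subseteq\mathbb R^m$, and the disturbances $\xi_t$ are i.i.d. The cost to be minimized is the expectation of $\sum_{t=0}^{K-1}r(x_t,u_t)+q(x_K)$. Of the semicontinuous model in [1, Assumption 1], we retain the following part.

**Assumption 1.** Let $\mathcal K:=\{(x,u):x\in\mathcal X,\ u\in\mathcal U(x)\}$.

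1. The multifunction $\mathcal U$ is upper semicontinuous and has compact values.
2. Both $r$ on $\mathcal K$ and $q$ on $\mathcal X$ are lower semicontinuous.
3. On $\mathcal K$, both $|r(x,u)|$ and $|q(x)|$ are dominated by a continuous function of $x$.
4. Each map $f(\cdot,\cdot,\xi)$ is continuous on $\mathcal K$.
5. The disturbance takes finitely many values $\hat\xi^{[1]},\dots,\hat\xi^{[N]}$, with probabilities $p_1,\dots,p_N$.

### 2.3 State Space Discretization

As in [1], fix convex compact sets $\mathcal Z_0\subseteq\dots\subseteq\mathcal Z_K\subseteq\mathcal X$ such that $f(x,u,\hat\xi^{[s]})\in\mathcal Z_{t+1}$ for all $x\in\mathcal Z_t$, $u\in\mathcal U(x)$ and $s$. These sets stay fixed as the grid is refined.

The nodes lying in $\mathcal Z_t$ are $x^{[1]},\dots,x^{[M_t]}$. The set $\mathcal Z_t$ is a finite union of *cells*, each the convex hull of some of these nodes. The largest diameter of a cell is denoted by $\delta$. For $y\in\mathcal Z_t$, let
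$$\Gamma_t(y):=\Big\{\gamma\in\mathbb R^{M_t}:\ \gamma\ge0,\ \sum_i\gamma_i=1,\ \sum_i\gamma_ix^{[i]}=y\Big\}.$$
If $y$ lies in a cell $\mathcal C$ of $\mathcal Z_t$, then some $\gamma\in\Gamma_t(y)$ is supported on the nodes in $\mathcal C$, by the definition of a cell.

### 2.4 Value Functions on Restricted Spaces

For a bounded function $v$ on $\mathcal Z_{t+1}$ and $x\in\mathcal Z_t$, set
$$(T_tv)(x):=\inf_{u\in\mathcal U(x)}\Big[r(x,u)+\sum_{s=1}^Np_s\,v\big(f(x,u,\hat\xi^{[s]})\big)\Big].\tag{2.1}$$
For a decision rule $\varphi$ with $\varphi(x)\in\mathcal U(x)$, let $(T^\varphi v)(x)$ be the bracket evaluated at $u=\varphi(x)$. Since the $p_s$ are probabilities, both $S=T_t$ and $S=T^\varphi$ satisfy
$$v\le v'+c\quad\Longrightarrow\quad Sv\le Sv'+c\qquad(c\in\mathbb R).\tag{2.2}$$

The optimal value functions on the sets $\mathcal Z_t$ are given by $v_K^\star=q$ and $v_t^\star=T_tv_{t+1}^\star$. The cost-to-go functions of a policy $\pi=(\pi_0,\dots,\pi_{K-1})$ are given by $v_K^\pi=q$ and $v_t^\pi=T^{\pi_t}v_{t+1}^\pi$. Since $T_t\le T^{\pi_t}$, property (2.2) gives $v_t^\star\le v_t^\pi$. Item 3 of Assumption 1 makes these functions, and the approximations below, bounded.

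Let $L_k\in[0,\infty]$ be the largest Lipschitz constant of $v_k^\star$ on a cell of $\mathcal Z_k$. This is the constant used in [1]. We work with the oscillations
$$\omega_k:=\max_{\mathcal C\text{ cell of }\mathcal Z_k}\ \sup_{x,x'\in\mathcal C}|v_k^\star(x)-v_k^\star(x')|,\qquad \varepsilon_t:=\sum_{k=t+1}^K\omega_k .$$
Thus $\omega_k\le L_k\delta$ and $\varepsilon_{t-1}=\omega_t+\varepsilon_t$.

## 3 Convex Value Functions

### 3.1 Approximation of the Bellman Operator

The scheme of [1] starts from $\hat v_K=q$. For $x\in\mathcal Z_t$ it computes
$$
\begin{aligned}
\hat v_t(x):=\inf_{u,\gamma}\quad& r(x,u)+\sum_{s=1}^Np_s\sum_{i=1}^{M_{t+1}}\gamma_{s,i}\,\hat v_{t+1}(x^{[i]})\\
\text{s.t.}\quad& u\in\mathcal U(x),\qquad \gamma_s\in\Gamma_{t+1}\big(f(x,u,\hat\xi^{[s]})\big),\quad s=1,\dots,N.
\end{aligned}\tag{3.1}
$$
Define
$$W_t(y):=\min_{\gamma\in\Gamma_t(y)}\sum_i\gamma_i\,\hat v_t(x^{[i]}),\qquad y\in\mathcal Z_t.\tag{3.2}$$
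For fixed $u$, the vectors $\gamma_1,\dots,\gamma_N$ in (3.1) are constrained separately. Minimizing over them first gives
$$\hat v_t=T_tW_{t+1}.\tag{3.3}$$
From here on, only the exact Bellman operator is used.

### 3.2 Error Bound and Convergence

If $v_k^\star$ is Lipschitz continuous on $\mathcal Z_k$, then plainly $\omega_k\to0$ as $\delta\to0$. The next lemma, proved in Appendix A, is needed only to reach the same conclusion without Lipschitz continuity. It plays no part in the error bounds.

**Lemma 1.** *Under Assumption 1, if $v_k^\star$ is convex on $\mathcal Z_k$, then it is uniformly continuous there. In particular, $\omega_k\to0$ as $\delta\to0$.*

**Theorem 1 (Uniform Convergence and Error Bound I).** *Under Assumption 1, let $v_0^\star,\dots,v_K^\star$ be convex. Then, for $t=0,\dots,K$,*
$$0\le\hat v_t-v_t^\star\le\varepsilon_t\le\sum_{k=t+1}^KL_k\delta\qquad\text{on }\mathcal Z_t,$$
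*and $\hat v_t\to v_t^\star$ uniformly on $\mathcal Z_t$ as $\delta\to0$.*

*Proof.* We show $v_t^\star\le\hat v_t\le v_t^\star+\varepsilon_t$ by backward induction. Equality holds at $t=K$. Assume the claim for some $t\ge1$, and let $y$ lie in a cell $\mathcal C$ of $\mathcal Z_t$. Then
$$v_t^\star(y)\ \le\ W_t(y)\ \le\ \sup_{\mathcal C}\hat v_t\ \le\ v_t^\star(y)+\omega_t+\varepsilon_t.\tag{3.4}$$
The first inequality holds because *every* $\gamma\in\Gamma_t(y)$ satisfies $v_t^\star(y)\le\sum_i\gamma_iv_t^\star(x^{[i]})\le\sum_i\gamma_i\hat v_t(x^{[i]})$, by convexity and the induction hypothesis. The second holds because *some* $\gamma\in\Gamma_t(y)$ is supported in $\mathcal C$. The third is the induction hypothesis combined with the definition of $\omega_t$.

Hence $v_t^\star\le W_t\le v_t^\star+\varepsilon_{t-1}$ on $\mathcal Z_t$. Applying $T_{t-1}$ and using (2.2) and (3.3) gives the claim for $t-1$. Finally, $\varepsilon_t\to0$ by Lemma 1. ∎

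**Remark 1.** The induction uses only items 3 and 5 of Assumption 1. The error bound therefore holds for arbitrary nonempty action sets and for discontinuous costs and dynamics, even if no infimum over actions is attained.

The policy $\hat\pi$ of [1] takes $\hat\pi_t(x)$ to be the action in any minimizer of (3.1). One exists because the objective is lower semicontinuous and the feasible set is nonempty and compact. By this choice,
$$\hat v_t=T^{\hat\pi_t}W_{t+1}.\tag{3.5}$$
With this identity, the argument of [1, Lemma 1] also becomes one line.

**Theorem 2 (Uniform Convergence and Error Bound II).** *Under Assumption 1, let all $v_t^\star$ and all $\hat v_t$ be convex. Then, for $t=0,\dots,K$,*
$$0\le v_t^{\hat\pi}-v_t^\star\le\varepsilon_t\le\sum_{k=t+1}^KL_k\delta\qquad\text{on }\mathcal Z_t,$$
*and $v_t^{\hat\pi}\to v_t^\star$ uniformly on $\mathcal Z_t$ as $\delta\to0$.*

*Proof.* Convexity of $\hat v_{t+1}$ gives $\hat v_{t+1}\le W_{t+1}$. So $v_{t+1}^{\hat\pi}\le\hat v_{t+1}$ implies
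$$v_t^{\hat\pi}=T^{\hat\pi_t}v_{t+1}^{\hat\pi}\le T^{\hat\pi_t}W_{t+1}=\hat v_t .$$
Since $v_K^{\hat\pi}=\hat v_K$, we obtain $v_t^\star\le v_t^{\hat\pi}\le\hat v_t$ for all $t$. Now apply Theorem 1. ∎

**Remark 2.** The cost of $\hat\pi$ converges even if the $\hat v_t$ are not convex. Under the hypotheses of Theorem 1, (3.4) and (3.5) give
$$T^{\hat\pi_t}v_{t+1}^\star\le T^{\hat\pi_t}W_{t+1}=\hat v_t\le v_t^\star+\varepsilon_t .$$
Iterating with (2.2) yields $0\le v_t^{\hat\pi}-v_t^\star\le\sum_{j=t}^{K-1}\varepsilon_j$, which tends to zero with $\delta$.

## 4 Nonconvex Value Functions

For general problems, [1] confines the weights to one cell. Assign to each $y\in\mathcal Z_t$ a cell $\mathcal C_t(y)$ of $\mathcal Z_t$ that contains it. The local scheme is $\tilde v_K=q$ and $\tilde v_t=T_t\tilde W_{t+1}$, where
$$\tilde W_t(y):=\min\Big\{\sum_i\gamma_i\tilde v_t(x^{[i]}):\ \gamma\in\Gamma_t(y),\ \gamma_i=0\text{ if }x^{[i]}\notin\mathcal C_t(y)\Big\}.$$
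Here the direct comparison of [8] applies without convexity.

**Theorem 3.** *Under Assumption 1, for $t=0,\dots,K$,*
$$|\tilde v_t-v_t^\star|\le\varepsilon_t\le\sum_{k=t+1}^KL_k\delta\qquad\text{on }\mathcal Z_t.$$
*If every $v_k^\star$ is continuous, in particular if every $v_k^\star$ is locally Lipschitz continuous, then $\tilde v_t\to v_t^\star$ uniformly on $\mathcal Z_t$ as $\delta\to0$.*

*Proof.* The bound holds at $t=K$. Assume it for some $t\ge1$. The number $\tilde W_t(y)$ is an average of values of $\tilde v_t$ on $\mathcal C_t(y)$, each within $\omega_t+\varepsilon_t$ of $v_t^\star(y)$. Hence
$$|\tilde W_t-v_t^\star|\le\varepsilon_{t-1},\tag{4.1}$$
and applying $T_{t-1}$ gives the bound for $t-1$. Continuity on the compact sets $\mathcal Z_k$ gives $\varepsilon_t\to0$. ∎

**Remark 3.** Let $\tilde\pi$ be any policy with $T^{\tilde\pi_t}\tilde W_{t+1}=\tilde v_t$. By (4.1), we have $T^{\tilde\pi_t}v_{t+1}^\star\le\tilde v_t+\varepsilon_t\le v_t^\star+2\varepsilon_t$. Iterating gives
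$$0\le v_t^{\tilde\pi}-v_t^\star\le2\sum_{j=t}^{K-1}\varepsilon_j .$$
This proves the convergence asserted in [1, Corollary 1]. The bound $2\sum_{k=t+1}^KL_k\delta$ stated in that corollary can fail, as Section 5.2 shows.

## 5 Examples

Both examples are deterministic and satisfy all of [1, Assumption 1], with a constant weight function.

### 5.1 A Convex Value Function That Is Not Lipschitz

In [1], convergence is inferred from the error bound, and finiteness of the Lipschitz constant is inferred from continuity. The second inference is not valid in general.

Take $K=1$, $\mathcal X=\mathcal Z_0=\mathcal Z_1=[0,1]$, a single action, $f(x,u,\xi)=x$, $r=0$ and $q(x)=-\sqrt x$. Use the uniform grid with spacing $\delta$. Then $v_0^\star=v_1^\star=q$ is convex and continuous, but $L_1=\infty$.

Every node $x$ satisfies $q(x)\ge-x/\sqrt\delta$, so $\hat v_0(y)=W_1(y)\ge-y/\sqrt\delta$. Evaluating at $y=\delta/4$ and using Theorem 1, we get
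$$\tfrac14\sqrt\delta\ \le\ \sup_{\mathcal Z_0}\,(\hat v_0-v_0^\star)\ \le\ \varepsilon_0=\sqrt\delta .$$
No bound of order $\delta$ holds here, while the oscillation bound has the correct order.

### 5.2 The Policy of the Local Scheme

Take $K=20$ and $\mathcal X=\mathcal Z_t=[0,3]$, with nodes $0,1,2,3$ and unit intervals as cells. Let $\mathcal U(x)=\{x,\frac52\}$ for $x\in\{0,\frac12,1\}$, and $\mathcal U(x)=\{\frac52\}$ otherwise. Set
$$f(x,u,\xi)=u,\qquad q(x)=|x-\tfrac52|,\qquad r(x,u)=q(x)-q(u)+5\cdot\mathbf 1_{\{u=1/2\}}.$$
The total cost telescopes to $q(x_0)$ plus $5$ for each use of $u=\frac12$. Hence $v_t^\star=q$ and $L_k=\delta=1$.

We claim that $\tilde v_t-q$ equals $0$ at the nodes $0,1$ and $(K-t)/2$ at the nodes $2,3$. This is true at $t=K$. If it is true at $t+1$, then
$$r(x,u)+\tilde W_{t+1}(u)-q(x)=\begin{cases}0,&u\in\{0,1\},\\ 5,&u=\frac12,\\ (K-t)/2,&u=\frac52,\end{cases}$$
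which gives the claim at $t$.

Started from $x_0=\frac12$, the policy $\tilde\pi$ therefore chooses $u=\frac12$ at $t=0,\dots,9$. Consequently,
$$v_0^{\tilde\pi}(\tfrac12)-v_0^\star(\tfrac12)\ \ge\ 50\ >\ 40=2\sum_{k=1}^KL_k\delta .$$
The proof of [1, Corollary 1] treats $\tilde\pi_t$ as a minimizer for the nodal values of $v_{t+1}^\star$, whereas it is defined from those of $\tilde v_{t+1}$. The three theorems of [1] are unaffected.

## 6 Conclusions

Yang's scheme is the exact Bellman operator applied to a function that lies above the convex value function and below the largest computed value in each cell. This observation proves the main error bound with its original constants. Measuring the error by oscillations also gives uniform convergence in the full generality in which it was stated.

## Appendix A: Proof of Lemma 1

Since $\mathcal Z_k$ is compact, it suffices to prove lower and upper semicontinuity. The first part is half of Berge's maximum theorem [9], and the second is due to Gale, Klee and Rockafellar [10].

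*Lower semicontinuity.* This holds for $v_K^\star=q$. Suppose it holds for $v_{t+1}^\star$. Let $Q(x,u)$ be the bracket in (2.1) with $v=v_{t+1}^\star$. Then $Q$ is lower semicontinuous on $\{(x,u)\in\mathcal K:x\in\mathcal Z_t\}$.

Let $x_j\to x$ in $\mathcal Z_t$ with $v_t^\star(x_j)\to\ell$. Choose $u_j\in\mathcal U(x_j)$ with $Q(x_j,u_j)\le v_t^\star(x_j)+1/j$. Upper semicontinuity of $\mathcal U$ gives $\operatorname{dist}(u_j,\mathcal U(x))\to0$. As $\mathcal U(x)$ is compact, a subsequence of $(u_j)$ converges to some $u\in\mathcal U(x)$. Hence $v_t^\star(x)\le Q(x,u)\le\ell$.

*Upper semicontinuity.* The convex set $\mathcal Z_k$ is the convex hull of its nodes, so it is described by finitely many affine inequalities. Let $x_j\to x$ in $\mathcal Z_k$, fix $\lambda\in(0,1)$, and put $z_j:=x+(x_j-x)/\lambda$.

An inequality that is tight at $x$ holds at $z_j$ because it holds at $x_j$. One that is strict at $x$ holds at $z_j$ for large $j$ because $z_j\to x$. Thus $z_j\in\mathcal Z_k$ for large $j$. Since $x_j=(1-\lambda)x+\lambda z_j$, convexity gives
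$$\limsup_{j\to\infty}v_k^\star(x_j)\le(1-\lambda)\,v_k^\star(x)+\lambda\sup_{\mathcal Z_k}v_k^\star .$$
The supremum is finite, so letting $\lambda\to0$ completes the proof. ∎
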